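# Network Oblivious Transfer via Common Erasures: The Price of Colluding Senders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study oblivious transfer (OT) between $K$ senders and one receiver, all honest-but-curious. The multiple-access channel delivers the $\ell$-bit inputs of all senders with probability $p$ and otherwise erases them all. Without collusion, every sender attains the rate $\ell\min\{p,1-p\}$. We ask what remains when the receiver's choices must be hidden from the senders' pooled views. For protocols in which the receiver's public messages depend on his channel output only through the erasure pattern, we determine the capacity region for all $K$, $\ell$ and $p$. It is a polytope given by Plotkin-type inequalities. For unrestricted interactive protocols, this polytope is within one bit per sender of the capacity region and within four bits of the sum capacity. In particular, the capacity per sender tends to $\ell p(1-p)$ as $K\to\infty$. For $p\ge\frac12$, collusion costs nothing if and only if $p\ge1-2^{-K}$. We also give a two-sender protocol that uses the received values to go strictly beyond the polytope.

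**Index Terms.** Oblivious transfer, multiple access channel, colluding senders, Plotkin bound.

## I. Introduction

Oblivious transfer (OT) lets a receiver, Bob, obtain one of two strings held by a sender, Alice. She does not learn which one he took, and he learns nothing about the other. The primitive goes back to Rabin [2] and to Even, Goldreich and Lempel [3], and it suffices for general secure computation [4]. Noisy channels provide OT with information-theoretic security [5]. The best rate at which they do so is the OT capacity [6], [7].

Aghaee, Akhbari and Deppe [1] studied this capacity for a multiple-access channel (MAC) with two non-colluding senders. Their central model, $\text{SU-SBC}_{p,W}$, has *common erasures*: the two inputs either pass through a MAC $W$ together or are erased together. Their protocol uses this one erasure pattern for both senders. When $W$ is noiseless, each sender then obtains the rate she would have alone.

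This reuse links the two transfers. The index sets that carry the two chosen strings nearly coincide, so senders who compare them learn at least the XOR of Bob's choices. Giving each sender her own channel uses removes the leak, but it divides every rate by the number of senders. We therefore ask:

> How much OT can one erasure pattern support if Bob's choices must stay hidden from senders who pool everything they know?

We treat $K$ honest-but-curious senders with $\ell$-bit inputs, a noiseless $W$, and reception probability $p$. Let $h$ denote the binary entropy function.

1. For every $K$, all senders can simultaneously achieve $\ell p(1-p)$, which is more than half the single-sender capacity. As $K\to\infty$, no protocol does better per sender.
2. We find the exact capacity region of *pattern-only* protocols, in which Bob's public messages do not use the received values (Theorem 1). Unrestricted protocols gain at most $h(p)$ per sender and at most $4h(p)$ in sum capacity (Theorem 2).
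3. For $p\ge\frac12$ and unrestricted protocols, we find exactly when collusion is free (Theorem 3).
4. The pattern-only restriction in Theorem 1 cannot be removed (Theorem 4).
5. When both $K$ and $\ell$ are large, colluding pairs already reduce the sum capacity to $(1+o(1))K\ell p(1-p)$ (Theorem 5).

Section II collects notation and two coding lemmas, and Section III reviews related work. Section IV gives the model and Section V the results. Sections VI and VII contain examples and open problems. The longer proofs are in the appendices.

## II. Preliminaries

Logarithms are binary, and $[n]=\{1,\dots,n\}$. We write $X|_G$ for the restriction of a sequence to an index set $G$, and $\langle x\rangle$ for the fractional part of $x$. Closeness of distributions refers to statistical distance.

### 1. The Plotkin Polytope

For $m\ge0$, let $\Psi_m$ be the function on $[0,1]$ that equals $x(1-x)$ at the multiples of $2^{-m}$ and is linear between them. It is concave, $\Psi_0=0$, and $\Psi_1(x)=\frac12\min\{x,1-x\}$. Explicitly,
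$$\Psi_m(x)=x(1-x)-4^{-m}\langle2^mx\rangle\big(1-\langle2^mx\rangle\big).\tag{1}$$
It follows that
$$\Psi_{a+b}(x)-\Psi_a(x)=4^{-a}\,\Psi_b(\langle2^ax\rangle).\tag{2}$$
Fix $0<p<1$. By (2), the numbers
$$\tau_j:=2^j\big(\Psi_j(p)-\Psi_{j-1}(p)\big)=\operatorname{dist}(p,\,2^{1-j}\mathbb Z)$$
are nonincreasing in $j$.

**Definition 1.** The polytope $\mathcal P$ consists of all $r\in[0,\infty)^K$ such that
$$\sum_{j=1}^m2^{-j}r_{i_j}\le\Psi_m(p)\qquad\text{for all }m\le K\text{ and all distinct }i_1,\dots,i_m.\tag{3}$$

Put $\rho_m=\Psi_m(p)/(1-2^{-m})$. This is the average of $\tau_1,\dots,\tau_m$ with weights $2^{-j}$. Hence $\rho_m$ is nonincreasing, starts at $\rho_1=\min\{p,1-p\}$, and tends to $p(1-p)$. The largest symmetric point of $\mathcal P$ is $(\rho_K,\dots,\rho_K)$.

### 2. Two Coding Lemmas

In both lemmas, symbols belong to a finite field with at least as many elements as there are positions.

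**Lemma 1** (Ramp sharing [14]). Let $0\le a\le a'\le m$. A message of $a'-a$ symbols can be randomly encoded into $m$ symbols so that any $a'$ of them determine it and any $a$ of them are independent of it.

*Proof.* Evaluate a polynomial of degree less than $a'$ at $m$ distinct points. Its $a$ lowest coefficients are uniform, and the others are the message. ∎

**Lemma 2** (Rows or columns). Let $0\le a\le m$ and $0\le b\le m'$. Two messages, of $a(m'-b)$ and $(m-a)b$ symbols, can be randomly encoded into an $m\times m'$ array such that:

- any $a$ rows determine the first message, and their distribution does not depend on the second;
- any $b$ columns determine the second message, and their distribution does not depend on the first.

*Proof.* Evaluate $\sum_{j<m,\,k<m'}c_{jk}x^jy^k$ on an $m\times m'$ grid, with the following coefficients.

| | $k<b$ | $k\ge b$ |
|---|---|---|
| $j<a$ | independent and uniform | first message |
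| $j\ge a$ | second message | zero |

Knowing row $x$ is equivalent to knowing $P_k(x)=\sum_jc_{jk}x^j$ for all $k$. For $k\ge b$, the polynomial $P_k$ has degree less than $a$ and involves only the first message, so $a$ values determine it. For $k<b$, any $a$ values of $P_k$ are uniform whatever the messages are, independently over $k$. The claim for columns is symmetric. ∎

## III. Related Works and Known Results

### A. OT capacity

Ahlswede and Csiszár [7] proved that the OT capacity of a point-to-point channel is at most $\max_{P_X}\min\{I(X;Y),H(X|Y)\}$. For an erasure channel with $\ell$-bit inputs, this equals $\ell\min\{p,1-p\}$ and is attained. Shekofteh and Chou [10] recently found the capacity of the binary erasure channel when several strings are selected from one sender. Wang and Ishwar [13] reuse erasures within a single sender's transfer, under a weaker notion of sender privacy.

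### B. OT in networks

The closest work is [1], which treats common erasures with $p<\frac12$ and requires only that each sender be ignorant of the choice that concerns her. Chou [8] found the capacity region of the noiseless binary adder MAC with two non-colluding senders. On that channel, collusion makes OT impossible. Shekofteh and Chou [9] give achievable rates for retrieving one file from a library spread over colluding servers. Collusion has also been studied on broadcast channels [11], [12], which have a single sender.

For independent choices hidden from colluding senders, time sharing the protocol of [7] gives the sum rate $\ell\min\{p,1-p\}$. We know of no better earlier rate on our channel, and of no earlier converse that accounts for the collusion.

### C. Techniques

The counting in Lemma 6 is that of Plotkin [15] and Johnson [16]. The weights $2^{-j}$ in (3) also occur in bounds for unequal error protection codes [17]. The array in Lemma 2 is a word in the dual of a product of Reed–Solomon codes.

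Splitting a choice bit by XOR is a classical reduction [5], and Hadamard encodings of choices appear in computational OT extension [18]. The protocol of Theorem 4 uses the OT reversal of Wolf and Wullschleger [19] as one step.

## IV. System Model

At time $t\in[n]$, Alice-$i$ inputs $X_{i,t}\in\{0,1\}^\ell$. Independently of everything else, Bob receives
$$Y_t=\begin{cases}(X_{1,t},\dots,X_{K,t})&\text{with probability }p,\\ e&\text{with probability }1-p.\end{cases}$$
Let $G\subseteq[n]$ be the set of received positions and $E$ its complement. For $K=2$ and $\ell=1$, this is $\text{SU-SBC}_{p,W}$ with noiseless $W$.

Alice-$i$ holds $A_i=(M_{i0},M_{i1},R_{A_i})$, consisting of two uniform $k_i$-bit strings and private randomness. Bob holds a uniform $Z\in\{0,1\}^K$ and randomness $R_B$. These variables are independent and take finitely many values.

The parties may talk over a public channel, for any finite number of rounds, before, between and after the channel uses. Everyone sees the whole transcript $\mathbf C$. Inputs may depend on earlier public messages, so the input sequence $X_i$ is a function of $(A_i,\mathbf C)$. A set $S$ of senders has the view $U_S=((A_i)_{i\in S},\mathbf C)$, and we put $U=U_{[K]}$. Bob's view is $V=(Z,R_B,Y^n,\mathbf C)$. All parties are honest-but-curious.

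**Definition 2.** A tuple $(R_1,\dots,R_K)$ is achievable against $T$ colluding senders if there are protocols with $k_i/n\to R_i$ such that
$$\Pr\big[\hat M_{iZ_i}\ne M_{iZ_i}\text{ for some }i\big]\to0,\tag{4}$$
$$I(M_{1\overline Z_1},\dots,M_{K\overline Z_K};V)\to0,\tag{5}$$
$$I(Z_S;U_S)\to0\quad\text{whenever }|S|\le T.\tag{6}$$
Here $\hat M_{iZ_i}$ is computed from $V$. The closure of the set of achievable tuples is $\mathcal C_T$, and its largest sum rate is $C^\Sigma_T$.

The case $T=1$ is the definition in [1], and $T=K$ is full collusion.

**Definition 3.** A protocol is *pattern-only* if Bob's public messages depend on his channel outputs only through the locations of the erasures. They may depend on $Z$, $R_B$ and the earlier discussion, and the senders are unrestricted. The capacity region of such protocols for $T=K$ is $\mathcal C_K^{\rm pat}$.

The next lemma abstracts the usual index-set construction [7].

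**Lemma 3** (Cells). Fix $\eta>0$ and public integers $a\le(p-\eta)n$ and $b\le(1-p-\eta)n$. Apart from an abort that depends only on $|G|$ and has probability $o(1)$, a pattern-only protocol emulates the following resource.

There are $a+b$ cells, and Bob selects any set $\Gamma$ of $a$ cells. Each sender may write one $\ell$-bit word into each cell, at any time. Bob reads all words in the cells of $\Gamma$. No coalition learns anything else about $\Gamma$ or the words.

*Proof.* The senders transmit independent uniform inputs. Bob aborts if $|G|<a$ or $|E|<b$. Otherwise he announces a uniformly random injection $\phi$ that maps $\Gamma$ into $G$ and the other cells into $E$. Given $|G|$, the set $G$ is uniform. So, whatever $\Gamma$ is, $\phi$ is uniform over all injections into $[n]$ and is independent of the inputs.

To write a word into cell $\omega$, Alice-$i$ publishes its XOR with $X_{i,\phi(\omega)}$. This pad is known only to her and, if $\omega\in\Gamma$, to Bob. ∎

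**Lemma 4** (Bob's posterior). In every protocol, $A_1,\dots,A_K$ are independent given $V$, and the conditional law of $A_i$ is a function of $(\mathbf C,G,X_i|_G)$. In a pattern-only protocol, $(A_1,\dots,A_K)$ is also independent of $(Z,R_B,G)$ given $\mathbf C$.

*Proof.* The joint law is
$$P(a,z,r_B,g,c)=P(z,r_B,g)\,f_B(z,r_B,g,x|_g,c)\prod_iP(a_i)f_i(a_i,c),\tag{7}$$
where $x_i=x_i(a_i,c)$. Each factor $f$ is the indicator that one party's messages in $c$ follow that party's strategy. Conditioning on $V$ fixes $f_B$ and imposes one condition on each $a_i$, namely the value of $x_i(a_i,c)|_g$. This gives the first claim. In a pattern-only protocol, $f_B$ does not involve $x|_g$, which gives the second. ∎

**Proposition 1** (No collusion). $\mathcal C_1=[0,\ell\min\{p,1-p\}]^K$.

*Proof.* Use Lemma 3 with $a=b$. Bob reads half number $c$ of the cells, where $c$ is a private uniform bit, and announces $c\oplus Z_i$ for all $i$. Alice-$i$ writes $M_{ij}$ into half number $j\oplus c\oplus Z_i$.

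For the converse, merge all senders except Alice-$i$ with Bob. By Lemma 4, this tells him nothing more about $A_i$. Now apply the bound of [7]. ∎

## V. Main Results and Proofs

### A. Pattern-only protocols

**Theorem 1.** For all $K$, $\ell$ and $0<p<1$,
$$\mathcal C_K^{\rm pat}=\ell\,\mathcal P.$$

*Proof.* In Appendices A and C. ∎

Protocol 1 attains the points whose convex hull is this region. Each sender encodes on her own, so her unchosen string stays secret even if Bob colludes with all the other senders.

---

**Protocol 1.** OT over common erasures with colluding senders

*Parameters.* Let $p$ be rational with denominator $q$. Fix an ordering of the senders and integers $0=b_0<b_1<\dots<b_s\le K$. Block $l$ consists of senders $b_{l-1}+1,\dots,b_l$, and $z^{(l)}$ is the corresponding part of a choice vector $z$. Put $N_l=2^{b_l-b_{l-1}}$. Senders after $b_s$ have rate zero.

*The protocol.*

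1. The cells of Lemma 3 are divided into equal bundles indexed by $\omega=(\sigma_1,\dots,\sigma_s,\theta)$. Here $\sigma_l$ is a bijection from the values of $z^{(l)}$ to $\{0,\dots,N_l-1\}$, and $\theta\in\{0,\dots,q-1\}$.
2. Bob reads the bundles with $u(\omega,Z)<p$, where
$$u(\omega,z)=\sum_{l=1}^s2^{-b_l}\sigma_l(z^{(l)})+2^{-b_s}\theta/q.$$
3. A sender in block $l$ arranges the tuples $(\sigma_l,\dots,\sigma_s,\theta)$ in the arrays described in Appendix A and fills them using Lemma 2. She spreads each entry over the values of $(\sigma_1,\dots,\sigma_{l-1})$ using Lemma 1.
4. Bob decodes from rows of Alice-$i$'s arrays if $Z_i=0$, and from columns if $Z_i=1$.

---

### B. Unrestricted protocols

The converses regard the erasure patterns that fit the different choice vectors as a code. For a set $S$ of senders and $z,z'\in\{0,1\}^S$, define
$$\pi_{z,t}=\Pr[t\in G\mid U_S,Z_S=z],\qquad d(z,z')=\frac1n\sum_{t=1}^n\mathbb E\big[\pi_{z,t}(1-\pi_{z',t})\big].$$
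Thus $\pi_{z,t}$ is a function of $U_S$, which we set to zero where it is undefined. The next two lemmas say that high rates force this code to have large distances, and that its distances are limited.

**Lemma 5** (Distance). Assume (4), (5) and $I(Z_S;U_S)\to0$. For every nonempty $J\subseteq\{i\in S:z_i\ne z'_i\}$,
$$\sum_{i\in J}R_i\le|J|\,\ell\,d(z,z')+h(p)+o(1).$$
If $S=[K]$ and the protocols are pattern-only, the term $h(p)$ can be omitted.

**Lemma 6** (Plotkin bound). Assume $I(Z;U)\to0$ and take $S=[K]$. For every set $\mathcal Z$ of $2^m$ choice vectors,
$$4^{-m}\sum_{z,z'\in\mathcal Z,\ z\ne z'}d(z,z')\le\Psi_m(p)+o(1).$$

*Proofs.* In Appendix B. ∎

**Theorem 2.** For all $K$, $\ell$ and $0<p<1$:

(a) $\ell\mathcal P\subseteq\mathcal C_K$, and every $R\in\mathcal C_K$ satisfies $\big(\max\{R_i-h(p),0\}\big)_{i\in[K]}\in\ell\mathcal P$.

(b) $K\ell\rho_K\le C_K^\Sigma\le K\ell\rho_K+4h(p)$.

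Consequently, $\mathcal C_K/\ell\to\mathcal P$ as $\ell\to\infty$. For every fixed $\ell$, including $\ell=1$,
$$\lim_{K\to\infty}C^\Sigma_K/K=\ell\,p(1-p).$$

*Proof.* In Appendix C. ∎

For small $K$ and $\ell$, these upper bounds may not improve on Proposition 1. A different argument shows that collusion has a cost there too.

**Theorem 3.** If $\min\{p,1-p\}\le2^{-K}$, then $\mathcal C_K=\mathcal C_1$. If $\frac12\le p<1-2^{-K}$, then $\mathcal C_K\subsetneq\mathcal C_1$ for every $\ell$.

*Proof.* In Appendix D. ∎

One might expect the received values to be useless to Bob until he decodes, so that $\mathcal C_K=\ell\mathcal P$ in general. This is false.

**Theorem 4.** Let $K=2$, $\ell=1$ and $p=\frac12$. For every power of two $L\ge2$,
$$\Big(\frac12-\frac1{2L},\ \frac{\log L}{8L}\Big)\in\mathcal C_2.$$
For $L\ge512$, this pair violates the inequality $2R_1+R_2\le1$ of $\mathcal P$.

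*Proof.* In Appendix E. ∎

### C. Small coalitions

**Theorem 5.** For $2\le T\le K$,
$$K\ell\,p(1-p)\le C_T^\Sigma\le(K+1)\,\ell\,p(1-p)+Kh(p).$$
If $T=2$, $p=\frac12$ and $K=2^r-1\ge3$, then $C^\Sigma_2\ge(K+1)\ell/4$. In that case, the coefficient of $\ell$ in the upper bound is exact.

*Proof.* In Appendix F. ∎

## VI. Examples

### A. Two senders and six cells

Let $\ell=1$ and $p=\frac12$. Take three pairs of cells, from which Bob reads the cells numbered $Z_1$, $Z_2$ and $Z_1\oplus Z_2$, respectively. Alice-1 uses the first pair for one bit OT.

For a second OT with bits $m_0,m_1$, she draws a uniform bit $b$ and puts $\Delta=m_0\oplus m_1$. She writes $b\oplus j\Delta$ into cell $j$ of the second pair, and $m_0\oplus b\oplus j\Delta$ into cell $j$ of the third. Bob's two readings are uniform subject to having XOR $m_{Z_1}$. Alice-2 acts symmetrically.

Each sender gets rate $\frac13=\rho_2$. Time sharing gives $\frac14$.

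### B. Reception probability 0.4

In [1, Sec. VI-B], two non-colluding senders with $p=0.4$ have sum capacity $0.8$. Under collusion, the pattern-only region is
$$R_1,R_2\le0.4,\qquad2R_1+R_2\le0.9,\qquad R_1+2R_2\le0.9.$$
Its largest sum rate is $0.6$, whereas time sharing gives $0.4$.

### C. Many senders

Let $K=100$, $\ell=1$ and $p=\frac12$. The sum capacity without collusion is $50$. With full collusion and unrestricted protocols, it lies between $25$ and $29.01$. Time sharing gives $0.5$.

## VII. Conclusion

One erasure pattern can serve arbitrarily many colluding honest-but-curious senders. As their number grows, the capacity per sender falls only from $\ell\min\{p,1-p\}$ to $\ell p(1-p)$. For pattern-only protocols, the Plotkin bound is the only obstruction.

For fixed $K\ge2$ and $\ell$, we have not determined the unrestricted region when $\min\{p,1-p\}>2^{-K}$. Theorem 4 shows that it can be larger than $\ell\mathcal P$. We also do not know whether the threshold in Theorem 3 is sharp for every $\ell$ when $p<\frac12$, or whether the term $Kh(p)$ in Theorem 5 can be replaced by $o(K)$. Noisy channels $W$ and malicious parties are natural next cases.

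## Appendix A: Achievability in Theorem 1

### A. The vertices

By symmetry, it suffices to achieve $\ell r$ for sorted $r\in\mathcal P$. The sorted points form the polytope
$$r_1\ge\dots\ge r_K\ge0,\qquad D_m:=\sum_{j\le m}2^{-j}(\tau_j-r_j)\ge0\quad(m\le K).$$
Let $r$ be a nonzero vertex of it. Suppose its maximal runs of equal positive entries end at $b_1<\dots<b_s$, and put $b_0=0$ and $D_0=0$. We claim that $D_{b_l}=0$ for every $l$.

First suppose that $D_m=0$ with $b_{l-1}<m<b_l$, and let $v$ be the value on this run. Comparing $D_m$ with $D_{m-1}$ and $D_{m+1}$ gives $\tau_m\le v\le\tau_{m+1}$. Since $\tau$ is nonincreasing, $\tau_j\ge v$ for $j\le m$ and $\tau_j\le v$ for $j>m$. So $D_{b_{l-1}}$ and $D_{b_l}$ are at most $D_m$, and both vanish. Also, $D_m\ge D_{b_s}$ for $m>b_s$.

Therefore $D_{b_l}>0$ would imply $D_m>0$ for $b_{l-1}<m<b_{l+1}$, or for all $m>b_{s-1}$ if $l=s$. We could then move the value on run $l$ slightly in either direction. If $l<s$, we compensate on run $l+1$ so that $D_{b_{l+1}}$ is unchanged. Both resulting points are feasible, which is impossible at a vertex. This proves the claim.

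Put $a=b_{l-1}$ and $b=b_l-b_{l-1}$. By the claim and (2), the value on run $l$ is
$$v_l=\frac{\Psi_{a+b}(p)-\Psi_a(p)}{2^{-a}(1-2^{-b})}=2^{-a}\,\frac{\Psi_b(\langle2^ap\rangle)}{1-2^{-b}}.\tag{8}$$
It remains to show that Protocol 1 gives rate $\ell v_l$ to every sender in block $l$. Convex combinations are then obtained on disjoint sets of cells. We may assume that $p$ is rational, because (8) is continuous in $p$ and Lemma 3 supplies nearly $n$ cells for any read fraction near $p$.

### B. Analysis of Protocol 1

For fixed $z$ and uniform $\omega$, the number $u(\omega,z)$ is uniform on the multiples of $2^{-b_s}/q$ in $[0,1)$. Hence Bob always reads exactly a fraction $p$ of the bundles. By Lemma 3, the senders' pooled view is independent of $Z$.

The number of bundles is fixed. We regard a sender's words in one bundle as a single symbol of a field whose size grows with $n$. Fix a sender $i$ in block $l$. Put $N=2^b$ and $p'=\langle2^ap\rangle$, and write $Np'=m+f$ with $m$ an integer and $0\le f<1$.

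*Earlier blocks.* Write $\omega=(\omega^-,\sigma,\omega^+)$ with $\sigma=\sigma_l$. Then
$$2^au(\omega,z)=J+u',\qquad u'=\big(\sigma(z^{(l)})+u''\big)/N.$$
For each $z$, the integer $J$ depends only on $\omega^-$ and is uniform on $\{0,\dots,2^a-1\}$. The number $u''\in[0,1)$ depends only on $\omega^+$. Since $f$ is a multiple of $1/q$, we have $u''<f$ for exactly a fraction $f$ of the $\omega^+$.

Among the bundles with a given $(\sigma,\omega^+)$, Bob reads the fraction
$$2^{-a}\big(\lfloor2^ap\rfloor+\mathbf 1[u'<p']\big).$$
Lemma 1 turns these bundles into one *entry*, whose size is $2^{-a}$ times their total size. Bob learns the entry if $u'<p'$ and learns nothing about it otherwise. That is, he learns it exactly when
$$\sigma(z^{(l)})<m,\qquad\text{or}\qquad\sigma(z^{(l)})=m\ \text{ and }\ u''<f.\tag{9}$$

*The arrays.* Let $\sigma^0$ and $\sigma^1$ be the restrictions of $\sigma$ to the vectors with $z_i=0$ and $z_i=1$. Group the entries by the image $I$ of $\sigma^0$, which is a subset of $\{0,\dots,N-1\}$ of size $N/2$. All groups have the same size. Arrange each group as an array:

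- If $m\in I$, index the rows by $(\sigma^0,\omega^+)$ and the columns by $\sigma^1$.
- If $m\notin I$, index the rows by $\sigma^0$ and the columns by $(\sigma^1,\omega^+)$.

By (9), the entries Bob learns form a set of whole rows if $z_i=0$, and a set of whole columns if $z_i=1$.

Let $\gamma(x)$ equal $1$, $f$ or $0$ according as $x<m$, $x=m$ or $x>m$. For every $z$ with $z_i=0$, the fraction of rows learned is the mean $\alpha_I$ of $\gamma$ over $I$. For every $z$ with $z_i=1$, the fraction of columns learned is the mean $\beta_I$ of $\gamma$ over the complement of $I$.

Apply Lemma 2 independently to each array and to each symbol position of its entries. Bob recovers $M_{iZ_i}$ and learns nothing about $M_{i\overline Z_i}$. The senders randomize independently, so (5) holds with zero leakage.

*The rate.* The string $M_{i0}$ has rate $\ell\,2^{-a}\,\mathbb E_I[\alpha_I(1-\beta_I)]$. The string $M_{i1}$ has the same rate, as one sees by replacing $I$ with its complement. For uniform $I$, a uniform element of $I$ and a uniform element of its complement form a uniform ordered pair of distinct numbers. Hence, by (1),
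$$\mathbb E_I[\alpha_I(1-\beta_I)]=\frac{\sum_{x\ne y}\gamma(x)(1-\gamma(y))}{N(N-1)}=\frac{N^2p'(1-p')-f(1-f)}{N(N-1)}=\frac{\Psi_b(p')}{1-2^{-b}}.$$
This agrees with (8). ∎

## Appendix B: Proofs of Lemmas 5 and 6

By Pinsker's inequality, the laws of $U_S$ given the different values of $Z_S$ are within $o(1)$ of the unconditional law. In particular, $\mathbb E\pi_{z,t}=p+o(1)$, uniformly in $t$.

### A. Proof of Lemma 5

Consider the following *resampling experiment*. Run the protocol conditioned on $Z_S=z'$. Then, using fresh randomness, draw a set $G'$ from the law of $G$ given $U_S$ and $Z_S=z$. Take $G'=\emptyset$ where this law is undefined.

The law of $(U_S,G')$ is within $o(1)$ of the law of $(U_S,G)$ given $Z_S=z$. Moreover,
$$\mathbb E|G'\setminus G|=n\,d(z,z')+o(n),\qquad H(G')\le n\,h(\mathbb E|G'|/n)=nh(p)+o(n).\tag{10}$$

Fix $i\in J$ and put $M=M_{iz_i}$. When $Z_S=z$, Bob decodes $M$ with vanishing error. By Lemma 4, his maximum a posteriori estimate has the form $\mathrm{dec}_i(\mathbf C,G,X_i|_G)$. Its success is an event determined by $(U_S,G)$. So, in the experiment,
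$$\Pr\big[\mathrm{dec}_i(\mathbf C,G',X_i|_{G'})=M\big]\to1.\tag{11}$$

On the other hand, $M$ is unchosen when $Z_S=z'$. The view $V$ contains $\mathbf C$, $G$ and $X_i|_G$. By (5), (11) and Fano's inequality,
$$\begin{aligned}k_i-o(1)\le H(M|V)&=I(M;G'|V)+H(M|V,G')\\&\le I(A_i;G'|V)+H\big(X_i|_{G'\setminus G}\,\big|\,V,G'\big)+o(n)\\&\le I(A_i;G'|V)+\ell\,\mathbb E|G'\setminus G|+o(n).\end{aligned}$$
The $A_i$ are independent given $V$, so
$$\sum_{i\in J}I(A_i;G'|V)\le I\big((A_i)_{i\in J};G'\,\big|\,V\big)\le H(G').$$
Summing over $J$ and using (10) proves the first claim.

Now let $S=[K]$ and let the protocol be pattern-only. By Lemma 4, the law from which $G'$ is drawn depends only on $\mathbf C$. Thus $I(A_i;G'|V)=0$. ∎

### B. Proof of Lemma 6

Put $N=2^m$, and fix $t$ and the value of $U$. Let $B$ be a sum of independent Bernoulli variables with means $\pi_{z,t}$, $z\in\mathcal Z$. Since $B/N$ is a multiple of $2^{-m}$,
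$$\frac1{N^2}\sum_{z\ne z'}\pi_{z,t}(1-\pi_{z',t})=\mathbb E\Big[\frac BN\Big(1-\frac BN\Big)\Big]=\mathbb E\,\Psi_m\Big(\frac BN\Big)\le\Psi_m\Big(\frac1N\sum_z\pi_{z,t}\Big).$$
Average over $t$ and $U$, and use the concavity and continuity of $\Psi_m$. ∎

## Appendix C: Converse in Theorem 1 and Proof of Theorem 2

Let $R$ be achievable with $T=K$. Put $r_i=R_i/\ell$ in the pattern-only case, and $r_i=\max\{R_i-h(p),0\}/\ell$ in general. Lemma 5 gives $r_i\le d(z,z')+o(1)$ whenever $z_i\ne z'_i$.

Fix distinct $i_1,\dots,i_m$, and let $\mathcal Z$ consist of the vectors supported on these coordinates. Two independent uniform elements of $\mathcal Z$ first differ at $i_j$, in this order of coordinates, with probability $2^{-j}$. Hence Lemma 6 gives (3). This completes the proofs of Theorem 1 and Theorem 2(a).

The lower bound in Theorem 2(b) follows from Theorem 1. For the upper bound, take a uniform pair $z\ne z'$. Let $J$ be the set of coordinates where they differ. Lemma 5 gives
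$$\frac1{|J|}\sum_{i\in J}R_i\le\ell\,d(z,z')+\frac{h(p)}{|J|}+o(1).$$
By symmetry, the left side has mean $\frac1K\sum_iR_i$. By Lemma 6, $d(z,z')$ has mean at most $\rho_K+o(1)$. Finally, $|J|$ is distributed as a $\mathrm{Bin}(K,\frac12)$ variable $B$ conditioned to be positive, so
$$\mathbb E\frac1{|J|}\le\mathbb E\frac2{|J|+1}\le\mathbb E\frac2{B+1}=\frac{2(2^{K+1}-1)}{2^K(K+1)}<\frac4K.$$
Taking means and multiplying by $K$ proves the bound. ∎

## Appendix D: Proof of Theorem 3

If $\min\{p,1-p\}\le2^{-K}$, then $\tau_1=\dots=\tau_K=\min\{p,1-p\}$. So $\ell\mathcal P$ contains the cube $\mathcal C_1$, and $\mathcal C_K=\mathcal C_1$.

Now let $\frac12\le p<1-2^{-K}$. Put $N=2^K$ and $\alpha=(N(1-p)-1)/(2N^2)>0$. We show that every achievable tuple has
$$\min_iR_i\le\ell(1-p)-\alpha^2/6.\tag{12}$$
The idea is that two choice vectors must share many erasures, and shared erasures help Bob guess an unchosen string.

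*Step 1: Shared erasures.* A nonnegative integer $B$ satisfies $B(B-1)\ge B-1$. Apply this to a sum of independent Bernoulli variables with means $1-\pi_{z,t}$. We obtain
$$\sum_{z\ne z'}\frac1n\sum_t\mathbb E\big[(1-\pi_{z,t})(1-\pi_{z',t})\big]\ge N(1-p)-1-o(1).$$
There are $N(N-1)$ pairs. So, along a subsequence, some fixed pair $z\ne z'$ contributes at least $2\alpha$.

Perform the resampling experiment of Appendix B for this pair, with $S=[K]$. Then $\mathbb E|E\setminus G'|\ge2\alpha n$, so
$$\Pr\big[|E\setminus G'|\ge\alpha n\big]\ge\alpha.\tag{13}$$
Fix $i$ with $z_i\ne z'_i$, and put $M=M_{iz_i}$.

*Step 2: Perturbed inputs.* In the notation of (7), define for every input array $x$
$$\beta(g,x,c)=\Pr[G=g]\;\mathbb E f_B(z,R_B,g,x|_g,c),\qquad w(x,c)=\sum_g\beta(g,x,c).$$
Let $X=(X_1,\dots,X_K)$. When $w(X,\mathbf C)>0$, the set $G'$ has the law $\beta(\cdot,X,\mathbf C)/w(X,\mathbf C)$.

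For $\Delta\subseteq[n]$, let $x^\Delta$ be $x$ with the first bit of $x_{i,t}$ flipped for all $t\in\Delta$. For fixed $\Delta$,
$$\mathbb E\Big[\frac{w(X^\Delta,\mathbf C)}{w(X,\mathbf C)}\,\Big|\,Z=z\Big]\le\sum_{a,c}w\big(x(a,c)^\Delta,c\big)\prod_jP(a_j)f_j(a_j,c)\le1.$$
Indeed, each summand is the probability of $(a,c)$ when the same strategies are run, with $Z=z$, over a channel that also makes these flips.

Put $s=\lfloor\alpha^2n/6\rfloor$. By Markov's inequality,
$$w(X,\mathbf C)>0\quad\text{and}\quad\sum_{|\Delta|=s}\frac{w(X^\Delta,\mathbf C)}{w(X,\mathbf C)}\le n\binom ns\tag{14}$$
hold with probability $1-o(1)$ given $Z=z$. This event depends only on $U$, so it also has probability $1-o(1)$ in the experiment.

Let $\mathcal G$ be the intersection of the events in (11), (13) and (14). For large $n$, its probability is at least $\alpha/2$. On $\mathcal G$, every $\Delta$ disjoint from $G'$ has $w(X^\Delta,\mathbf C)\ge\beta(G',X,\mathbf C)>0$. The Cauchy–Schwarz inequality then gives, on $\mathcal G$,
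$$\Lambda:=\sum_{\substack{\Delta\subseteq E\setminus G'\\|\Delta|=s}}\frac{w(X,\mathbf C)}{w(X^\Delta,\mathbf C)}\ge\frac{\binom{|E\setminus G'|}{s}^2}{n\binom ns}\ge\frac{(\alpha n/s)^{2s}}{n\,(3n/s)^s}\ge\frac{2^s}n.$$

*Step 3: Guessing.* Consider a guesser who knows $V'=(V,(A_j)_{j\ne i})$. He knows all of $X$ except $X_i|_E$. He forms $\tilde X$ by filling in this part uniformly, draws $\tilde G$ from $\beta(\cdot,\tilde X,\mathbf C)/w(\tilde X,\mathbf C)$, and outputs $\mathrm{dec}_i(\mathbf C,\tilde G,\tilde X_i|_{\tilde G})$. If the denominator vanishes, he outputs a fixed string. Let $Q(\cdot|V')$ be the law of his output.

For $\Delta\subseteq E\setminus g$, he picks $\tilde X=X^\Delta$ with probability $2^{-\ell|E|}$. This array agrees with $X$ on $g$, so it gives the same value of $\beta(g,\cdot,\mathbf C)$ and the same decoded string. Summing over $g$ and $\Delta$ yields
$$Q(M|V')\ge2^{-\ell|E|}\,\mathbb E[\mathbf 1_{\mathcal G}\Lambda\mid U,V]\ge\frac{2^{s-\ell|E|}}n\Pr[\mathcal G\mid U,V].$$
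The last factor is at least $\alpha/4$ with probability at least $\alpha/4$. Also, $|E|\le(1-p)n+n^{2/3}$ with probability $1-o(1)$. Thus
$$Q(M|V')\ge2^{\,s-\ell(1-p)n-o(n)}$$
with probability bounded away from zero.

By (5) and Lemma 4, $M$ is within $o(1)$ of being uniform and independent of $V'$. If it were exactly so, $Q(M|V')$ would have mean $2^{-k_i}$. Markov's inequality therefore gives $Q(M|V')\le n2^{-k_i}$ with probability $1-o(1)$.

Comparing the two bounds gives $k_i\le\ell(1-p)n-s+o(n)$, which proves (12). ∎

## Appendix E: Proof of Theorem 4

We use Lemma 3 with cells grouped in pairs, and Bob reads one cell of each pair. For $\beta\in\{0,1\}$, the following gadget uses $L$ main pairs and $L$ auxiliary pairs. All arithmetic is modulo 2.

1. Bob draws a uniform $c\in\{0,1\}^L$. He reads cell $c_t+Z_1$ of main pair $t$ and cell $Z_1$ of auxiliary pair $t$.
2. Alice-2 encodes $\log L$ bits of $M_{2\beta}$ as a unit vector $a\in\{0,1\}^L$, and draws uniform $b,b'\in\{0,1\}^L$. She writes $b_t+ja_t$ into cell $j$ of main pair $t$, and $b'_t+ja_t$ into cell $j$ of auxiliary pair $t$.
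3. For each $t$, Bob announces the sum of these two readings and $c_t$. This equals $b_t+b'_t+(1+a_t)c_t$. He also announces $Z_2+\sum_tc_t$.
4. Given $(a,b,b')$, these announcements are equivalent to the vector $c+Z_2a$. Alice-2 computes it and announces $c^*=c+(Z_2+\beta+1)a$.
5. Alice-1 uses the auxiliary pairs directly for $L$ bits of OT. For each $j\in\{0,1\}$, she also encodes $L-2$ further bits of $M_{1j}$ as a coset of $\{0^L,1^L\}$ in the even-weight code of length $L$. She picks a uniform word $W_j$ of this coset and writes its bit $t$ into cell $c^*_t+j$ of main pair $t$.

*Bob's privacy.* All that the senders learn from Bob is $c+Z_2a$. This vector is uniform and independent of $Z$ and of their own data.

*Alice-2's transfer.* Bob's readings in step 2 are uniform whatever $a$ is, because of $b$ and $b'$. The vector $c^*+c$ equals $a$ if $Z_2=\beta$ and equals zero otherwise. So he learns this piece of $M_{2\beta}$ if he chose it, and nothing about it otherwise.

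*Alice-1's transfer.* The vectors $c$ and $c^*$ differ in at most one position, and Bob knows both. He therefore reads at least $L-1$ bits of $W_{Z_1}$, which determine it. He reads at most one bit of $W_{\overline Z_1}$, and that bit is uniform whatever the coset is.

Repeat the gadget with fresh randomness, using the two values of $\beta$ equally often. Every $8L$ cells then carry $4L-4$ bits of OT for Alice-1 and $\log L$ bits for Alice-2. This gives the stated rates, for which
$$2R_1+R_2=1+\frac{\log L-8}{8L}.$$
This exceeds $1$ for $L\ge512$. ∎

## Appendix F: Proof of Theorem 5

The first lower bound follows from Theorem 1 and $\rho_K\ge p(1-p)$.

### A. The upper bound

For each $i$, take $S=\{i\}$. For fixed $t$, define
$$\mu_i=\tfrac12(\pi_{0,t}+\pi_{1,t}),\qquad\delta_i=\tfrac12(\pi_{0,t}-\pi_{1,t}),\qquad\xi_i=(-1)^{Z_i}\delta_i.$$
Both $\mu_i$ and $\delta_i$ are bounded functions of $U_{\{i\}}$. Average Lemma 5 over $(z,z')=(0,1)$ and $(1,0)$. This gives
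$$R_i\le\frac\ell n\sum_t\mathbb E\big[\mu_i(1-\mu_i)+\delta_i^2\big]+h(p)+o(1).\tag{15}$$
By concavity, $\mathbb E[\mu_i(1-\mu_i)]\le p(1-p)+o(1)$.

Let $F=\mathbf 1[t\in G]-p$. Then $\mathbb E[F\mid U_{\{i\}},Z_i]=\mu_i-p+\xi_i$. Condition (6) for $\{i\}$ gives $\mathbb E[F\xi_i]=\mathbb E\delta_i^2+o(1)$. Condition (6) for $\{i,j\}$ gives $\mathbb E[\xi_i\xi_j]=o(1)$ when $i\ne j$. These error terms are uniform in $t$. Hence
$$0\le\mathbb E\Big(F-\sum_i\xi_i\Big)^2=p(1-p)-\sum_i\mathbb E\delta_i^2+o(1).$$
Summing (15) over $i$ proves the bound.

### B. The protocol for colluding pairs

Label the senders by the nonzero vectors of $\mathbb F_2^r$. Divide the cells into $K$ pairs of equal bundles, labelled in the same way. Bob draws independent uniform bits $c_y$ for $y\ne0$, sets $c_0=0$, and reads member $c_y$ of pair $y$.

He sends Alice-$i$ the bits
$$q_{i,y}=c_y\oplus c_{y\oplus i}\oplus Z_i,\qquad y\in\mathbb F_2^r.$$
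He encrypts them with a one-time pad that she writes into a bounded number of extra cells, which he always reads. This has no cost in rate.

Since $q_{i,0}=c_i\oplus Z_i$, pair $i$ gives Alice-$i$ one bundle of OT. The other pairs form $(K-1)/2$ sets $\{y,y\oplus i\}$, and each set gives her one more bundle. For pieces $m_0,m_1$ of her strings, she puts $\Delta=m_0\oplus m_1$ and draws a uniform pad $b$. She writes

- $b\oplus j\Delta$ into member $j$ of pair $y$;
- $m_0\oplus b\oplus(j\oplus q_{i,y})\Delta$ into member $j$ of pair $y\oplus i$.

Bob's two readings are uniform subject to having XOR $m_{Z_i}$. Each sender thus obtains $(K+1)/2$ bundles of OT from $2K$ bundles. The sum rate is $(K+1)\ell/4$.

Finally, two distinct labels $i,i'$ are linearly independent. So there is a linear functional $\lambda$ with $\lambda(i)=Z_i$ and $\lambda(i')=Z_{i'}$. Put $\tilde c_y=c_y\oplus\lambda(y)$. Then $\tilde c$ has the law of $c$ for every value of $Z$, and
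$$q_{i,y}=\tilde c_y\oplus\tilde c_{y\oplus i},\qquad q_{i',y}=\tilde c_y\oplus\tilde c_{y\oplus i'}.$$
The messages to the other senders are hidden by their pads. Hence the joint view of any two senders is independent of $Z$. ∎
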